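# Pooling Pilot Studies in Linear Contextual Bandits: When Do Equivalent Sample Sizes Add?

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that has run several pilot studies needs to know what the combined data are worth. A convenient unit is a pilot's equivalent index, the number of optimally collected batch samples that would give an equally good policy. We ask whether these indices add. We consider linear contextual bandits with Gaussian noise, an unconstrained parameter in $\mathbb R^d$ and a finite policy class, and judge a pilot by its minimax suboptimality at 95% confidence. For fixed designs, the pool is worth at least a constant times the sum of the indices. For independent pilots that adapt to their own rewards, with indices $n_1,\dots,n_k$, the pool is always worth $\Omega(\max\{\max_i n_i,\ \sum_i n_i/d\})$. This is tight for all sufficiently large indices, already in a tabular two-action problem with futility stopping. A loss of order $d$ persists when only two policies are compared, provided any feature vector in the unit ball can be sampled: $(d-1)/2$ pilots can be worth only a constant times one of them. If each pilot may be planned from earlier rewards, this can happen for any number of pilots with $d=3$.

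**Keywords:** linear contextual bandits, optimal experimental design, pilot studies, adaptive data collection, meta-analysis

## 1 Introduction

New interventions are often piloted several times, in different schools, clinics or markets, before anyone commits to a full study. Each site runs its own protocol, and many look at outcomes along the way. The designer of the full study must then decide how much of its budget the pilots have already covered.

Building on the sampler-planner of Zanette et al. [15], Jörke et al. [7] proposed to value a pilot by its *equivalent index*: the amount of optimal batch exploration that it matches. They subtract this index from the follow-up budget, and they allow the pilot to be adaptive. This treats the index as a currency. With one pilot and one follow-up, the accounting is automatically right up to a factor of two, since one of the parts holds half of the total. With many pilots it is not clear that it is right at all. If $k$ pilots are each worth $n$ samples, are they together worth $kn$?

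For fixed designs, Maiti et al. [13] characterize the achievable accuracy by a Gaussian width, and Chandak et al. [4] extend this to offline data, which they require to be non-adaptive. For adaptive data, the standard guarantee [1] is stated in terms of the covariance matrix. Khamaru et al. [9] and Lattimore [10] show that its extra factors in the dimension and sample size are needed. These results do not settle our question, because an adaptive pilot can be accurate while its covariance matrix is poor. Work on non-communicating bandit agents [6] lets a designer choose the protocols, whereas we must use whichever ones were run. Inverse risks are known to be superadditive for Pitman estimators of a location parameter [8]. We know of no counterpart for adaptive experiments.

In this work, we determine the worst-case pooling law up to constants. The loss relative to the sum of the indices is constant for fixed designs, of order $d$ for independent adaptive pilots, and unbounded for pilots planned from one another's rewards. The guarantee for independent pilots needs no bound on their sample sizes and no knowledge of their protocols.

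## 2 Setting

Contexts $s$ are drawn from a distribution $\mu$. Action $a$ has a known feature $\phi(s,a)\in\mathbb R^d$ of norm at most one and yields reward $\phi(s,a)^\top\theta+\eta$, with independent noise $\eta\sim N(0,1)$.

The learner recommends a policy from a finite class $\Pi$. Let $z_\pi=\mathbb E_{s\sim\mu}\phi(s,\pi(s))$, and assume these vectors are not all equal. Define
$$V(\theta)=\max_{\pi\in\Pi}z_\pi^\top\theta,\qquad \mathrm{Sub}_\theta(\pi)=V(\theta)-z_\pi^\top\theta .$$
Let $\pi_\theta$ be the first maximizer in a fixed ordering of $\Pi$. When contexts and actions are finite and $\Pi$ contains all deterministic policies, $\mathrm{Sub}$ is the suboptimality used in [7]. No bound below depends on $|\Pi|$.

**Pilots:** A *pilot* $\mathcal E$ is a protocol that chooses actions, and decides when to stop, using its own history and independent randomness. It must stop almost surely under every $\theta$. Write $\Sigma=\sum_t\phi_t\phi_t^\top$ and $b=\sum_t\phi_tr_t$. The law $P_\theta$ of its transcript satisfies
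$$\frac{dP_\theta}{dP_0}=e^{\ell(\theta)},\qquad \ell(\theta)=\theta^\top b-\tfrac12\theta^\top\Sigma\theta. \tag{1}$$
A pilot is *fixed* if its context-action pairs are a given list. Conditioning on the pairs of a reward-independent run gives a fixed pilot. The *pool* of several pilots observes all their transcripts. Unless stated otherwise, the pilots are independent given $\theta$.

**Equivalent index:** A pilot is *$\epsilon$-accurate* if some rule $\hat\pi$ satisfies $P_\theta(\mathrm{Sub}_\theta(\hat\pi)\le\epsilon)\ge0.95$ for every $\theta\in\mathbb R^d$. Let $R(\mathcal E)$ be the infimum of such $\epsilon$. For a fixed pilot, $b\sim N(\Sigma\theta,\Sigma)$ is sufficient, and we write $R(\Sigma)$ for the accuracy of this observation. Rescaling $\theta$ gives $R(n\Sigma)=R(\Sigma)/\sqrt n$.

Let $r_\star$ be the infimum of $R(\mathbb E\phi\phi^\top)$ over non-adaptive exploration policies. We define
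$$\widetilde n(\mathcal E)=r_\star^2/R(\mathcal E)^2 .$$
Jörke et al. compute their index from an upper bound on the error. We use the error itself, so that a failure of additivity cannot be blamed on a loose bound. The constant $r_\star$ cancels in every comparison of indices.

**Assumptions:** The parameter is unconstrained, as in the fixed-design lower bounds of [4, 13]. Our positive results need this. If $\theta$ were known to be bounded, a pilot could be accurate while ignoring a direction of small total value, and no number of copies would repair the omission. We write $c,C,C_1$ for positive universal constants and do not optimize them.

## 3 Algorithms

In this section, we give a rule for pooling pilots and then two pilots that pool badly.

### 3.1 Pooling by Vote

Define the symmetric discrepancy
$$\rho(\theta,\theta')=(z_{\pi_{\theta'}}-z_{\pi_\theta})^\top(\theta'-\theta)=\mathrm{Sub}_\theta(\pi_{\theta'})+\mathrm{Sub}_{\theta'}(\pi_\theta).$$
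Algorithm 1 lets groups of pilots vote between pairs of parameters. It follows the testing approach to estimation of Birgé [3] and the tournaments of Lugosi and Mendelson [12]. We make no claim of computational efficiency.

**Algorithm 1** Pooling Vote

> **input:** statistics $(b_i,\Sigma_i)$ and accuracies $\epsilon_i$ of $k$ pilots
> 1. Set $q=10^4d$ and $\epsilon^2=101q/\sum_i\epsilon_i^{-2}$. If $\epsilon>\min_i\epsilon_i$, return the recommendation of the most accurate pilot.
> 2. Give pilot $i$ weight $\epsilon^2/\epsilon_i^2\le1$. Greedily form $q$ disjoint groups, each of weight in $[100,101)$. Let $L_j$ be the sum of the log-likelihoods (1) in group $j$.
> 3. Say that $\theta$ *beats* $\theta'$ if $L_j(\theta)>L_j(\theta')$ for more than $q/2$ groups. Call $\theta$ a *champion* if it beats every $\theta'$ with $\rho(\theta,\theta')>\epsilon$.
>
> **output:** the first policy of the form $\pi_\theta$ with $\theta$ a champion, or any policy if there is none

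### 3.2 A Pilot with Futility Stopping

In the *tabular instance*, the context is uniform on $\{1,\dots,d\}$ with $d\ge2$. Control has feature $0$, treatment has feature $e_s$, and $\Pi$ contains all $2^d$ policies.

Algorithm 2 first checks whether any appreciable effect exists. It assigns control whenever it is waiting for a particular context. The screen uses Levin's multiscale sampling idea [11]. That testing can be far cheaper than learning is also the source of the adaptivity gap in [13].

**Algorithm 2** Screened Pilot

> **input:** accuracy $\epsilon$. Set $J=\lceil\log_3d\rceil$ and $h_j=2^j\epsilon/4$.
>
> *One screen:* for each $j=1,\dots,J$, draw $2\cdot3^j$ contexts independently and uniformly. For each draw, average $\lceil160j/h_j^2\rceil$ new treated rewards. Raise an alarm if any average exceeds its threshold $h_j/2$ in absolute value.
> 1. Start a counter at $0$. Repeat the screen, adding $1$ after an alarm and subtracting $1$ otherwise.
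> 2. If the counter reaches $-4$, stop and recommend control everywhere.
> 3. If it reaches $J$, collect $\lceil1600/\epsilon^2\rceil$ new treated rewards in every context. Stop and recommend treatment where their average is positive.

### 3.3 A Pilot with Three Measurements

In the *binary instance*, there is one context and every vector in the unit ball is an available feature. The class $\Pi$ has two policies, with features $0$ and $e_1$, so only the sign of $\theta_1$ matters.

Any linear form $x^\top\theta$ can be measured with any noise variance $v>0$. To do so, play $x/\sqrt{nv}$ for $n=\max\{1,\lceil\|x\|^2/v\rceil\}$ rounds and multiply the total reward by $\sqrt{v/n}$. The deviations of these rewards from their average are independent noise whose law does not involve $\theta$.

Set $\alpha=\epsilon/400$. Let $\tau=\theta_1/\alpha$, and let $\gamma,\beta$ be two other coordinates of $\theta/\alpha$.

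**Algorithm 3** Three-Measurement Pilot

> **input:** a state $(m,\kappa,v)$ with $v>0$, by default $(0,0,1)$. Each measurement has noise variance $v$.
> 1. Measure $\gamma-\kappa\tau$, obtaining $y_1$. Set $m_1=(m+y_1)/2$.
> 2. Measure $\beta-m_1\tau$, obtaining $y_2$. Set $\kappa_1=\kappa+(y_2-\kappa)/3$.
> 3. Measure $\gamma-\kappa_1\tau$, obtaining $y_3$.
>
> **output:** recommend $e_1$ if and only if $\hat\tau=(y_1-y_3)/(\kappa_1-\kappa)>0$. The next state is $(m_1+(y_3-m_1)/4,\ \kappa_1,\ v/4)$.

## 4 Main Results

We begin with fixed pilots as a baseline. For $g\sim N(0,I)$, define the width
$$W(\Sigma)=\lim_{\lambda\downarrow0}\mathbb E\,V\big((\Sigma+\lambda I)^{-1/2}g\big)\in(0,\infty].$$

**Theorem 1.** *For positive semidefinite matrices, $W(\Sigma)/60\le R(\Sigma)\le20W(\Sigma)$ and*
$$W(\Sigma_1+\dots+\Sigma_k)^{-2}\ \ge\ \sum_iW(\Sigma_i)^{-2}.$$
*Hence fixed pilots satisfy $\widetilde n(\mathrm{pool})\ge c\sum_i\widetilde n(\mathcal E_i)$.*

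The comparison of $R$ with $W$ is due, up to constants, to [4, 13]. We include a proof in our notation. The next two theorems are our main result.

**Theorem 2.** *Let $\mathcal E_1,\dots,\mathcal E_k$ be independent pilots, possibly adaptive, where $\mathcal E_i$ is $\epsilon_i$-accurate. Algorithm 1 achieves accuracy*
$$\min\Big\{\min_i\epsilon_i,\ C\sqrt{d\big/\textstyle\sum_i\epsilon_i^{-2}}\Big\}.$$
*Hence $\widetilde n(\mathrm{pool})\ge\max\big\{\max_i\widetilde n(\mathcal E_i),\ \frac cd\sum_i\widetilde n(\mathcal E_i)\big\}$.*

**Theorem 3.** *In the tabular instance, let $\epsilon_1,\dots,\epsilon_k\in(0,d^{-1/2}]$, and let $\mathcal E_i$ be an independent run of Algorithm 2 with input $\epsilon_i$. Each $\mathcal E_i$ is $\epsilon_i$-accurate. Their pool, together with $n\ge0$ further samples collected in any adaptive way, has*
$$R\ \ge\ c\min\Big\{\min_i\epsilon_i,\ \sqrt{d\big/\big(n+\textstyle\sum_i\epsilon_i^{-2}\big)}\Big\}.$$

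Taking $n=0$ shows that Theorem 2 is tight for every such list of accuracies. In particular, halving the error of an adaptive pilot can take order $d$ independent repetitions, and order $d$ always suffice. For a fixed pilot, four suffice.

Theorem 3 also limits follow-up savings. In this instance $r_\star^2\asymp d$ by Theorem 1, so pilot $i$ has index $\Omega(d/\epsilon_i^2)$. Yet it enters the bound like $\epsilon_i^{-2}$ follow-up samples.

One might attribute the factor $d$ to the $2^d$ candidate policies, or to the freedom to stop early. Our last result rules out both explanations.

**Theorem 4.** *In the binary instance, Algorithm 3 is $\epsilon$-accurate from every initial state. In each of the following cases, the pool of $k$ runs has $R\ge\epsilon/400$.*

*(a) $d=2k+1$, and the runs are independent, each using the default state and its own pair of coordinates $(\gamma_i,\beta_i)$.*

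*(b) $d=3$ and $k$ is arbitrary. The first run uses the default state, and each later run starts from the state left by the previous one.*

*In both cases there is a prior with $\theta_1=\pm\epsilon/400$, each sign equally likely, under which the pooled data are independent of $\theta_1$.*

Part (a) resembles the Neyman-Scott problem [14], since each site brings its own nuisance parameters. By Theorem 1, such parameters do not obstruct pooling under fixed designs. With three adaptive measurements per site, they can make a meta-analysis of arbitrarily many accurate studies inconsistent.

Part (b) shows that independence is necessary in Theorem 2. Its pilots grow geometrically in size, in keeping with the logarithmic dependence on sample size in [9, 10].

## 5 Proofs

### 5.1 Proof of Theorem 1

We use the fact that, for convex $V$, the expectation of $V$ under a centered Gaussian increases with the covariance.

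*Upper bound.* If $W(\Sigma)<\infty$, all differences $z_\pi-z_{\pi'}$ lie in the range of $\Sigma$. Let $\hat\pi$ be greedy for $\Sigma^+b$, and put $\xi=\Sigma^+(b-\Sigma\theta)\sim N(0,\Sigma^+)$. Then
$$\mathrm{Sub}_\theta(\hat\pi)\le(z_{\hat\pi}-z_{\pi_\theta})^\top\xi\le V(\xi)-z_{\pi_\theta}^\top\xi .$$
The right side has mean $W(\Sigma)$, so Markov's inequality gives $R\le20W$.

*Lower bound.* Since $R(\Sigma)\ge R(\Sigma+\lambda I)$, we may assume $\Sigma$ is invertible. Draw $\theta\sim N(0,\Sigma^{-1}/64)$. The posterior mean has the law of $\theta/\sqrt{65}$, so every rule has
$$\mathbb E\,\mathrm{Sub}\ge(1-65^{-1/2})W/8\ge7W/64 .$$
On the other hand, $\mathrm{Sub}_\theta\le D(\theta):=V(\theta)+V(-\theta)$. This is a seminorm with mean $W/4$. As a function of a standard Gaussian vector, its Lipschitz constant is at most $\sqrt{\pi/2}\,\mathbb ED$. The Poincaré inequality therefore gives $\mathbb ED^2\le(1+\pi/2)(W/4)^2$. By Cauchy-Schwarz, an $\epsilon$-accurate rule has
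$$\mathbb E\,\mathrm{Sub}\le\epsilon+\sqrt{0.05\,\mathbb ED^2}\le\epsilon+0.09W .$$
Thus $\epsilon\ge W/60$.

*Superadditivity.* Let $A=\sum_ip_iA_i$ be a convex combination of positive definite matrices, and put $B_i=A^{-1/2}A_iA^{-1/2}$. Operator convexity of $x^{-1/2}$ [2, Chapter V] gives $M:=\sum_ip_iB_i^{-1/2}\succeq I$.

With one common $g$, let $X_i=A^{-1/2}B_i^{-1/2}g\sim N(0,A_i^{-1})$. The vector $\sum_ip_iX_i$ has covariance $A^{-1/2}M^2A^{-1/2}\succeq A^{-1}$. Hence
$$W(A)\le\mathbb EV\Big(\sum_ip_iX_i\Big)\le\sum_ip_iW(A_i).$$
For invertible $\Sigma_i$, take $A_i=W(\Sigma_i)^2\Sigma_i$, $t=\sum_iW(\Sigma_i)^{-2}$ and $p_i=W(\Sigma_i)^{-2}/t$. Then $W(A_i)=1$ and $\sum_i\Sigma_i=tA$, so $W(\sum_i\Sigma_i)\le t^{-1/2}$. For singular matrices, apply this to $\Sigma_i+\lambda I$ and let $\lambda\downarrow0$. ∎

### 5.2 Proof of Theorem 2

The main step shows that an accurate pilot also carries information at scales finer than its accuracy, however it adapts.

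**Lemma 1.** *Suppose a pilot is $\epsilon'$-accurate and $0<\epsilon\le\epsilon'$. If $\rho(\theta,\theta')>\epsilon$, then*
$$\int\sqrt{dP_\theta\,dP_{\theta'}}\ \le\ 2^{-\epsilon^2/(25\epsilon'^2)} .$$

*Proof.* Let $x=\theta'-\theta$ and $\bar\theta=(\theta+\theta')/2$. Since $\ell$ in (1) is quadratic, for every $u$,
$$A(u):=\int\sqrt{dP_{\bar\theta+ux}\,dP_{\bar\theta-ux}}=\mathbb E_{\bar\theta}\exp\big(-u^2x^\top\Sigma x/2\big).$$
The law of $\Sigma$ on the right does not depend on $u$. Jensen's inequality therefore gives
$$A(1/2)\le A(u)^{1/(4u^2)}\qquad\text{for }u\ge1/2. \tag{2}$$

Take $u=\frac12+2\epsilon'/\epsilon$ and $\theta_\pm=\bar\theta\pm ux$. Thus $\theta_+=\theta'+(u-\frac12)x$ and $\theta_-=\theta-(u-\frac12)x$. Write $z=z_{\pi_\theta}$ and $z'=z_{\pi_{\theta'}}$. Every $\pi\in\Pi$ satisfies
$$\begin{aligned}
\mathrm{Sub}_{\theta_+}(\pi)+\mathrm{Sub}_{\theta_-}(\pi)&\ge(z'-z_\pi)^\top\theta_++(z-z_\pi)^\top\theta_-\\
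&=\mathrm{Sub}_{\theta'}(\pi)+\mathrm{Sub}_\theta(\pi)+(u-\tfrac12)\rho(\theta,\theta')>2\epsilon' .
\end{aligned}$$
So no policy is $\epsilon'$-optimal for both $\theta_+$ and $\theta_-$. The pilot's recommendation thus tests one against the other with both error probabilities at most $0.05$.

Applying Cauchy-Schwarz on the two decision regions gives $A(u)\le2\sqrt{0.05}<1/2$. The lemma follows from (2) and $4u^2\le25\epsilon'^2/\epsilon^2$. ∎

If Algorithm 1 returns in step 1, the theorem is immediate. Otherwise the weights sum to $101q$, so the $q$ groups can be formed.

Let $\theta^\star$ be the true parameter and $\mathcal B=\{\theta:\rho(\theta^\star,\theta)>\epsilon\}$. If $\mathcal B$ is empty, there is nothing to prove. Put $X_j(\theta)=\mathbf 1\{L_j(\theta)\ge L_j(\theta^\star)\}$. The integrals in Lemma 1 multiply over independent pilots. For $\theta\in\mathcal B$, this gives
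$$\mathbb EX_j(\theta)\le\mathbb E\,e^{(L_j(\theta)-L_j(\theta^\star))/2}\le2^{-100/25}=1/16 .$$

To make this uniform in $\theta$, we count sign patterns. Warren's bound, in the form of [5, Corollary 2.1], states that $q\ge d$ real polynomials of degree at most $2$ in $d$ variables realize at most $(16eq/d)^d$ sign vectors in $\{-,0,+\}^q$. Each $L_j$ is such a polynomial. For any data, $(X_j(\theta))_{j\le q}$ therefore takes at most $e^{13d}$ values as $\theta$ varies.

Let $Z=\sup_{\theta\in\mathcal B}\sum_j(X_j(\theta)-\mathbb EX_j(\theta))$. This supremum is universally measurable, and the algorithm's output is a semialgebraic function of the statistics. The groups are independent, so symmetrization and the maximal inequality for a finite class give
$$\mathbb EZ\le2\sqrt{2q\cdot13d}\le q/8 .$$
Changing one group changes $Z$ by at most one. By McDiarmid's inequality, $Z\le3q/8$ with probability at least $1-e^{-q/8}>0.95$.

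On that event, $\sum_jX_j(\theta)\le7q/16$ for all $\theta\in\mathcal B$. So $\theta^\star$ beats every member of $\mathcal B$ and is a champion. No member of $\mathcal B$ is a champion, since it would have to beat $\theta^\star$. Every champion $\hat\theta$ thus satisfies $\mathrm{Sub}_{\theta^\star}(\pi_{\hat\theta})\le\rho(\theta^\star,\hat\theta)\le\epsilon$. ∎

### 5.3 Proof of Theorem 3

We first analyze one pilot with input $\epsilon\le d^{-1/2}$. Given $\theta$, the screens are independent and identically distributed, so the counter reaches a boundary almost surely. The noise in a level-$j$ average exceeds $h_j/4$ in absolute value with probability at most $e^{-5j}$.

*Accuracy.* If $\|\theta\|_1/d\le\epsilon$, every policy is $\epsilon$-optimal. Suppose instead that $\|\theta\|_1/d>\epsilon$, and let $f_j$ be the fraction of contexts with $|\theta_s|>h_j$.

We claim that $f_j\ge3^{-j}$ for some $j\le J$. If not, then $f_J<1/d$ forces $f_J=0$, and
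$$\|\theta\|_1/d\le h_1+\sum_{j<J}h_jf_j\le\frac\epsilon2+\frac\epsilon4\sum_{j\ge1}(2/3)^j=\epsilon ,$$
a contradiction.

A screen therefore fails to raise an alarm with probability at most $e^{-2}+e^{-5}<1/4$. Writing $T$ for the counter, $3^{-T}$ is a supermartingale, so the pilot stops for futility with probability at most $3^{-4}$. In step 3 the expected suboptimality is at most $\epsilon/40$. The total failure probability is at most $1/81+1/40<0.05$.

*Information when effects are small.* Suppose $\|\theta\|_\infty\le\epsilon/8$. Then $|\theta_s|\le h_j/4$ for all $j$, so an alarm has probability at most $\sum_j2\cdot3^je^{-5j}<1/4$.

Now $3^T$ is a supermartingale, and step 3 is reached with probability at most $3^{-J}\le1/d$. By Wald's identity, the expected number of screens is at most $8$. One screen uses at most
$$\sum_{j\le J}2\cdot3^j\big(2560\,j\,4^{-j}\epsilon^{-2}+1\big)\le C\epsilon^{-2}+9d$$
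treated rewards. Since $d\le\epsilon^{-2}$, the whole pilot uses at most $C_1\epsilon^{-2}$ treated rewards in expectation, for some $C_1\ge1$.

*The pool.* Let $H=n+\sum_i\epsilon_i^{-2}$. Draw $\theta$ uniformly from $\{-\alpha,\alpha\}^d$, where
$$\alpha=\min\Big\{\tfrac18\min_i\epsilon_i,\ \sqrt{d/(10C_1H)}\Big\}.$$
Each treated reward contributes $\alpha^2/2$ to the divergence from $P_0$, and a control reward contributes nothing. By the chain rule,
$$I(\theta;\text{data})\le\mathbb E\,\mathrm{KL}(P_\theta\|P_0)\le\tfrac12\alpha^2C_1H\le0.05\,d .$$

The suboptimality of a policy is $\alpha$ times the fraction of signs it gets wrong. An $(\alpha/4)$-accurate rule would therefore have expected error fraction at most $0.3$. The rate-distortion bound for independent fair bits would then give $I\ge d(\ln2-\mathsf h(0.3))>0.08\,d$, where $\mathsf h$ is binary entropy. This is a contradiction, so $R\ge\alpha/4$. ∎

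### 5.4 Proof of Theorem 4

*Accuracy.* Fix any $\theta$ and any initial state. Write the three measurement errors as $\sqrt v\,\eta_1,\sqrt v\,\eta_2,\sqrt v\,\eta_3$. The nuisance $\gamma$ cancels in $y_1-y_3$, so
$$\hat\tau-\tau=\frac{3(\eta_1-\eta_3)}{(y_2-\kappa)/\sqrt v}.$$
Given $y_1$, the denominator is Gaussian with variance one. Its absolute value is below $0.03$ with probability at most $0.024$. Also $|\eta_1-\eta_3|>4$ with probability at most $e^{-4}<0.019$.

With probability at least $0.95$, we thus have $|\hat\tau-\tau|\le400$. On that event the suboptimality is at most $\alpha|\hat\tau-\tau|\le\epsilon$.

*The prior.* Let $\sigma$ be a uniform sign and let $\gamma\sim N(0,1)$ be independent of it. Set $\tau=\sigma$ and $\beta=\sigma\gamma$. We maintain the following invariant at the start of each run:
$$\gamma\mid(\sigma,\text{data})\ \sim\ N(m+\sigma\kappa,\ v). \tag{3}$$
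It holds for the default state. Condition on $\sigma$ and the past, and apply the Gaussian update to each measurement in turn.

1. The first measured quantity is $\gamma-\kappa\sigma\sim N(m,v)$. So $y_1\sim N(m,2v)$, and afterwards $\gamma\sim N(m_1+\sigma\kappa,\ v/2)$.
2. The second is $\sigma(\gamma-m_1)\sim N(\kappa,v/2)$. So $y_2\sim N(\kappa,3v/2)$, and afterwards $\gamma\sim N(m_1+\sigma\kappa_1,\ v/3)$.
3. The third is $\gamma-\kappa_1\sigma\sim N(m_1,v/3)$. So $y_3\sim N(m_1,4v/3)$, and afterwards (3) holds for the next state.

None of the three predictive laws involves $\sigma$. By induction, the transcript of any number of consecutive runs is independent of $\sigma$.

For part (a), use one sign $\sigma$, independent $\gamma_i\sim N(0,1)$, and $\beta_i=\sigma\gamma_i$. Given $\sigma$, the transcripts are independent and their laws do not involve $\sigma$.

In both cases, every rule recommends the wrong policy with prior probability $1/2$, at a cost of $\alpha$. Hence $R\ge\alpha=\epsilon/400$. ∎

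## 6 Conclusion

In this work, we asked whether the equivalent indices of several pilots can be summed. Under Gaussian noise and an unconstrained parameter, the sum is a valid guarantee up to a constant for fixed designs. For independent adaptive pilots it must be divided by order $d$ in the worst case, and this is enough. For pilots planned from earlier rewards, no factor depending only on $d$ is enough.

Three questions remain. We do not know the exact rate for two policies when $k$ is much larger than $d$, or when all pilots follow the same protocol. We do not know an efficient pooling rule with the guarantee of Theorem 2. It would also be useful to identify design restrictions that keep the benefits of interim analyses and restore additivity.
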